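\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}^{d\times d}}
\newcommand{\RM}{\mathrm{RM}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\as}{as}
\newcommand{\Sstrong}{\Sigma^{p,0}_{f,j,\mathrm{sym}}}
\newcommand{\Sweak}{\widetilde{\Sigma}^{p,0}_{f,j,\mathrm{sym}}}

\title[$L^p$ Approximation of Shape Tensors by Extension]
{Constrained $L^p$ Approximation of Shape Tensors by Hahn--Banach Extension
of the Shape Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of a theorem of Hetzel and Starke: the dual
norm of the shape derivative with respect to the $L^{p^*}$-norm of the strain
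equals the $L^p$ distance of the shape tensor from a set of symmetric tensors
with prescribed divergence, and the multiplier of the divergence constraint
is a direction of steepest descent. The best approximation is a
norm-preserving extension of the shape derivative, and the multipliers are
read off from the equality case of Young's inequality. We assume $L^p$ data
compatible with the rigid body modes, and the inequalities of Korn and
Poincar\'e. The Helmholtz decomposition assumed in the original is not needed,
so all bounded Lipschitz domains and all $1<p<\infty$ are covered. The
original statement requires its admissible set to be non-empty. We determine
when this is so, and the same proof gives a version without this requirement.
\end{abstract}

\maketitle

\section{Introduction}

Gradient methods in shape optimization depend on a norm which turns the shape
derivative into a deformation; see the survey \cite{ADJ}. Besides Hilbert
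space norms, the norms of $W^{1,\infty}$ and of $W^{1,p^*}$ with large $p^*$
have been used for this purpose \cite{DHH,MKS}. The existence of steepest
descent directions in these spaces, and a duality with optimal transport, are
discussed in \cite{DHH,Her}. Starting from the shape tensor of Laurain and
Sturm \cite{LS}, Starke \cite{Sta} obtained such directions as Lagrange
multipliers of an $L^p$ approximation problem, where $1/p+1/p^*=1$.

Hetzel and Starke \cite{HS} carried this over to symmetric tensors and the
norm of the elastic strain. Their main result \cite[Theorem 3.6]{HS}
identifies the approximation error with the dual norm of the shape derivative,
and a multiplier with the steepest descent direction. Most of the work goes
into constructing the multipliers \cite[Theorem 3.3]{HS}. An auxiliary
elasticity problem is solved and a best approximation is taken. A computation
with matrix-valued curls shows that every skew-symmetric field of mean zero is
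the skew part of a solenoidal one. An abstract multiplier rule then gives the
multiplier for the symmetry, and a Helmholtz decomposition of $L^{p^*}$ gives
the deformation. This decomposition has to be assumed. For general Lipschitz
domains, \cite[Remark 3.2]{HS} guarantees it for $3/2\le p^*\le3$, whereas the
computations in \cite{HS} use $p^*=11$.

Our proof needs none of these steps. Up to a shift and a sign, the admissible
tensors are the extensions of the shape derivative from the strains to all
symmetric $L^{p^*}$ fields, so the identity between distance and dual norm is
the Hahn--Banach theorem. Pairing a minimal extension with a steepest descent
direction $\theta$ gives equality in Young's inequality. This equality says
that $\theta$ and the skew part of $\nabla\theta$ are the two multipliers. The
only property of the domain that enters is the Korn--Poincar\'e inequality,
which \cite{HS} already invokes to define the dual norm.

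The tools are classical. Minimum norm duality and the alignment of its
extremals are treated in \cite[Chapter 5]{Lue}, and optimal stresses appear as
norm-preserving extensions in the work of Segev, see e.g.\ \cite{PS}. The
closest argument is in \cite[Section 2]{HS} itself. There the identity for a
weakly formulated admissible set is derived by differentiating the quotient
that defines the dual norm at a maximizer, and the tensor is built from that
maximizer. What we add is that duality alone also solves the full optimality
system, so that the separate construction of the multipliers can be dropped
together with its hypothesis.

One point in the statement needs care. The admissible set of
\cite[Theorem 3.6]{HS} is asserted there to be non-empty under integrability
conditions alone. It can in fact be empty, and then the identity fails. We
prove the original statement whenever the set is non-empty, and a modified
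statement in all cases.

Section \ref{sec:setting} fixes the setting. The theorem is stated and proved
in Section \ref{sec:main}. Section \ref{sec:constraint} applies the same
argument to shapes subject to a scalar constraint.

\section{Shape tensors and the dual norm induced by the elastic strain}
\label{sec:setting}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain, let $1<p<\infty$ and
$1/p+1/p^*=1$. We write $(\cdot,\cdot)$ for the pairing of $L^p(\Omega)$ and
$L^{p^*}(\Omega)$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Matrices
carry the Frobenius product $A:B$ and its norm, $\Sym$ is the space of
symmetric matrices, and $\as A=(A-A^T)/2$. The strain of a deformation $\chi$
is $\varepsilon(\chi)=\nabla\chi-\as\nabla\chi$.

The shape functional is $J(\Omega)=\int_\Omega j(u_\Omega)\,dx$. The state and
the adjoint state $u_\Omega,y_\Omega\in H_0^1(\Omega)$ solve
$-\Delta u_\Omega=f$ and $-\Delta y_\Omega=-j'(u_\Omega)$. As in \cite{HS}, we
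start from the representation
\begin{equation}\label{eq:derivative}
  J'(\Omega)[\chi]=(K,\varepsilon(\chi))+F(\chi),\qquad
  F(\chi)=(f\nabla y_\Omega,\chi)+(j(u_\Omega),\Div\chi),
\end{equation}
of the shape derivative, with the symmetric shape tensor
\[
  K=(\nabla u_\Omega\cdot\nabla y_\Omega)I
    -\nabla y_\Omega\otimes\nabla u_\Omega
    -\nabla u_\Omega\otimes\nabla y_\Omega .
\]
Our assumption on the data is
\begin{equation}\label{eq:data}
  K\in L^p(\Omega;\Sym),\qquad f\nabla y_\Omega\in L^p(\Omega;\R^d),\qquad
  j(u_\Omega)\in L^p(\Omega).
\end{equation}
It makes $J'(\Omega)$ continuous on $W^{1,p^*}(\Omega;\R^d)$, and it follows
from the hypotheses $p\le2$, $K\in L^p$, $f\in L^\infty$,
$j(u_\Omega)\in L^2$ of \cite[Theorem 3.3]{HS}. We keep the compatibility
condition of that theorem,
\begin{equation}\label{eq:compatible}
  (f\nabla y_\Omega,\rho)=0\quad\text{for all }\rho\in\RM,
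\end{equation}
where $\RM=\{x\mapsto Ax+b: A^T=-A,\ b\in\R^d\}$ is the space of rigid body
modes.

The admissible deformations form the space
\[
  \Theta=\Big\{\chi\in W^{1,p^*}(\Omega;\R^d):
  \int_\Omega\chi\,dx=0,\ \int_\Omega\as\nabla\chi\,dx=0\Big\},
\]
called $\Theta^{p^*}_{\perp,\RM}$ in \cite{HS}. Subtracting a rotation and
then a constant shows that $W^{1,p^*}(\Omega;\R^d)=\Theta\oplus\RM$. Of the
domain we ask only the Korn--Poincar\'e inequality
\begin{equation}\label{eq:Korn}
  \|\chi\|_{W^{1,p^*}(\Omega)}\le C\,\|\varepsilon(\chi)\|_{p^*}
  \quad\text{for all }\chi\in\Theta .
\end{equation}
It holds for every $1<p<\infty$ on bounded John domains, which include the
bounded Lipschitz domains and their bi-Lipschitz images; see Remark
\ref{rem:Korn}. For a non-zero subspace $X\subset\Theta$, the dual norm of the
shape derivative is
\[
  \|J'(\Omega)\|_X^*=\sup_{0\ne\chi\in X}
  \frac{J'(\Omega)[\chi]}{\|\varepsilon(\chi)\|_{p^*}} .
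\]

The tensors with divergence in $L^p$ and vanishing normal trace are, by the
definition of that trace through Green's formula,
\begin{align*}
  \Sigma^{p,0}=\{T\in L^p(\Omega;\R^{d\times d}):{}&
  \Div T\in L^p(\Omega;\R^d)\text{ and}\\
  &(\Div T,\chi)=-(T,\nabla\chi)
  \text{ for all }\chi\in W^{1,p^*}(\Omega;\R^d)\}.
\end{align*}
The weak and the strong admissible sets of \cite{HS} are
\begin{align*}
  \Sweak&=\{T\in L^p(\Omega;\Sym):
    (T,\varepsilon(\chi))+F(\chi)=0\text{ for all }\chi\in\Theta\},\\
  \Sstrong&=\{T\in\Sigma^{p,0}:\as T=0,\
    (\Div T,\chi)=F(\chi)\text{ for all }\chi\in\Theta\}.
\end{align*}
Thus $\Sstrong=\Sweak\cap\Sigma^{p,0}$.

Finally, put $\Phi(A)=|A|^{p-2}A$, with $\Phi(0)=0$. Being the gradient of the
strictly convex function $|A|^p/p$, the map $\Phi$ is strictly monotone, and
in particular injective. Young's inequality reads
\begin{equation}\label{eq:Young}
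  A:B\le\frac{|A|^p}{p}+\frac{|B|^{p^*}}{p^*},
  \quad\text{with equality if and only if }B=\Phi(A).
\end{equation}

\section{Best approximation of the shape tensor and its relation to steepest
descent}\label{sec:main}

Let $\Xi$ be the space of skew-symmetric fields in
$L^{p^*}(\Omega;\R^{d\times d})$ with mean zero. The optimality system of
\cite{HS} for the best approximation $S$ to $K$, with multipliers
$\theta\in\Theta$ and $\omega\in\Xi$, is
\begin{equation}\label{eq:KKT}
\begin{aligned}
  (\Phi(S-K),T)+(\Div T,\theta)+(\as T,\omega)&=0
     &&\text{for all }T\in\Sigma^{p,0},\\
  (\Div S,\chi)-F(\chi)&=0&&\text{for all }\chi\in\Theta,\\
  (\as S,\gamma)&=0&&\text{for all }\gamma\in\Xi .
\end{aligned}
\end{equation}
Part (a) below comprises the conclusions of \cite[Theorems 3.3 and 3.6]{HS}.

\begin{theorem}\label{thm:main}
Let $1<p<\infty$ and assume \eqref{eq:data}, \eqref{eq:compatible} and
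\eqref{eq:Korn}.

{\rm(a)} If $\Sstrong$ is not empty, then \eqref{eq:KKT} has exactly one
solution $(S,\theta,\omega)$ in $\Sigma^{p,0}\times\Theta\times\Xi$. The
tensor $S$ is the unique best $L^p$ approximation to $K$ from $\Sstrong$, and
\begin{equation}\label{eq:identity}
  \|J'(\Omega)\|_\Theta^*=\min_{T\in\Sstrong}\|T-K\|_p .
\end{equation}
If this number is zero, then $\theta=0$. Otherwise $\theta\ne0$ and
\begin{equation}\label{eq:descent}
  \frac{J'(\Omega)[\theta]}{\|\varepsilon(\theta)\|_{p^*}}
  =-\|J'(\Omega)\|_\Theta^*
  =\inf_{0\ne\chi\in\Theta}
   \frac{J'(\Omega)[\chi]}{\|\varepsilon(\chi)\|_{p^*}} .
\end{equation}

{\rm(b)} Whether or not $\Sstrong$ is empty, these conclusions hold with
$\Sweak$ in its place, provided that $S$ is sought in
$\Sigma^{p,0}-j(u_\Omega)I$ and $(\Div S,\chi)$ is read as $-(S,\nabla\chi)$.
\end{theorem}

The proof rests on two lemmas. Call $R\in L^p(\Omega;\Sym)$ a \emph{residual}
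for a subspace $X\subset\Theta$ if
\[
  (R,\varepsilon(\chi))=-J'(\Omega)[\chi]\quad\text{for all }\chi\in X .
\]
By \eqref{eq:derivative},
\begin{equation}\label{eq:residual}
  T\in\Sweak\iff T-K\text{ is a residual for }\Theta .
\end{equation}

\begin{lemma}\label{lem:extension}
Assume \eqref{eq:data} and \eqref{eq:Korn}. Let $X$ be a non-zero closed
subspace of $\Theta$ and $\eta=\|J'(\Omega)\|_X^*$. There is a unique residual
$R$ for $X$ of least norm, and $\|R\|_p=\eta$. Moreover, some $\theta\in X$
satisfies $\varepsilon(\theta)=\Phi(R)$ and
\begin{equation}\label{eq:theta}
  \|\varepsilon(\theta)\|_{p^*}=\eta^{p-1},\qquad
  J'(\Omega)[\theta]=-\eta^p .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Korn}, $\varepsilon(X)$ is a closed subspace of
$L^{p^*}(\Omega;\Sym)$, on which $\varepsilon(\chi)\mapsto-J'(\Omega)[\chi]$
is a well-defined linear functional of norm $\eta<\infty$. The residuals are
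its continuous extensions to $L^{p^*}(\Omega;\Sym)$. Their norms are therefore
at least $\eta$, and by the Hahn--Banach theorem the value $\eta$ occurs.

Since $\varepsilon(X)$ is reflexive, the functional attains its norm. Scaling
a maximizer gives $\theta\in X$ with \eqref{eq:theta}; if $\eta=0$, take
$\theta=0$. For any residual $R$ of norm $\eta$ we get, using $(p-1)p^*=p$,
\[
  \int_\Omega\Big(\frac{|R|^p}{p}+\frac{|\varepsilon(\theta)|^{p^*}}{p^*}
  -R:\varepsilon(\theta)\Big)\,dx
  =\frac{\eta^p}{p}+\frac{\eta^p}{p^*}-\eta^p=0 .
\]
By \eqref{eq:Young}, $\Phi(R)=\varepsilon(\theta)$ almost everywhere. This
also determines $R$, because $\Phi$ is injective and $\theta$ was chosen
independently of $R$.
\end{proof}

\begin{lemma}\label{lem:sets}
Assume \eqref{eq:data} and \eqref{eq:compatible}. Then
$\Sweak\subset\Sigma^{p,0}-j(u_\Omega)I$. Consequently, $\Sstrong$ equals
$\Sweak$ if $j(u_\Omega)I\in\Sigma^{p,0}$, and is empty otherwise.
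\end{lemma}

\begin{proof}
For $T\in\Sweak$ we have
$(T+j(u_\Omega)I,\nabla\chi)=-(f\nabla y_\Omega,\chi)$ for all
$\chi\in\Theta$. For $\chi\in\RM$ both sides vanish, by symmetry and by
\eqref{eq:compatible}. The equation thus holds on all of
$W^{1,p^*}(\Omega;\R^d)$, which means that $T+j(u_\Omega)I\in\Sigma^{p,0}$,
with divergence $f\nabla y_\Omega$. Hence $T\in\Sigma^{p,0}$ if and only if
$j(u_\Omega)I\in\Sigma^{p,0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\Sstrong$ is not empty, Lemma \ref{lem:sets} gives $\Sstrong=\Sweak$ and
$\Sigma^{p,0}-j(u_\Omega)I=\Sigma^{p,0}$. It therefore suffices to prove (b).

\emph{Existence.} Take $R$ and $\theta$ from Lemma \ref{lem:extension} with
$X=\Theta$, and set
\[
  S=K+R,\qquad\omega=\as\nabla\theta .
\]
By \eqref{eq:residual}, $S$ is the unique best approximation to $K$ from
$\Sweak$, and its error is $\|J'(\Omega)\|_\Theta^*$. The assertions on
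$\theta$ follow from \eqref{eq:theta}. We have
$S\in\Sigma^{p,0}-j(u_\Omega)I$ by Lemma \ref{lem:sets}, and $\omega\in\Xi$ by
the definition of $\Theta$. The last two lines of \eqref{eq:KKT} hold because
$S\in\Sweak$. The first is the identity
\[
  \nabla\theta=\varepsilon(\theta)+\as\nabla\theta=\Phi(S-K)+\omega
\]
tested with $T\in\Sigma^{p,0}$.

\emph{Uniqueness.} Let $(S',\theta',\omega')$ be another solution, and
subtract the two systems. We have $S-S'\in\Sigma^{p,0}$, and the last two
lines give
\[
  (\Div(S-S'),\theta-\theta')=0,\qquad(\as(S-S'),\omega-\omega')=0 .
\]
With $T=S-S'$, the first line becomes $(\Phi(S-K)-\Phi(S'-K),S-S')=0$, so
$S=S'$ by strict monotonicity. With
$T\in C_c^\infty(\Omega;\R^{d\times d})$ it now gives
$\nabla(\theta-\theta')=\omega-\omega'$. The right-hand side is
skew-symmetric, so $\varepsilon(\theta-\theta')=0$. Thus $\theta=\theta'$ by
\eqref{eq:Korn}, and then $\omega=\omega'$.
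\end{proof}

\begin{remark}\label{rem:nonempty}
Under the hypotheses of Theorem \ref{thm:main}, $\Sweak$ is never empty. So by
Lemma \ref{lem:sets}, part (a) applies exactly when
$j(u_\Omega)I\in\Sigma^{p,0}$. Integration by parts shows that
$j(u_\Omega)\in W_0^{1,p}(\Omega)$ is sufficient. For $p\le2$ this covers
every Lipschitz function $j$ with $j(0)=0$, such as $j(u)=u/2$ in the examples
of \cite{HS}. When (a) does not apply, the infimum over $\Sstrong$ is
$+\infty$ while the dual norm is finite. Part (a) thus omits no case in which
the identity is true.
\end{remark}

\noindent\textbf{Example 1 (Volume functional).}
Let $\Omega$ be the unit ball, $f\in L^\infty(\Omega)$, $p=2$ and $j\equiv1$.
Then $y_\Omega=0$ and $K=0$, and all hypotheses of \cite[Theorem 3.3]{HS}
hold. But $I\notin\Sigma^{2,0}$, as the test function $\chi(x)=x$ shows, so
$\Sstrong$ is empty. Part (b) applies, with $S=-I$, $\theta(x)=-x$, $\omega=0$
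and $\|J'(\Omega)\|_\Theta^*=(d\,|\Omega|)^{1/2}$.

\begin{remark}\label{rem:Korn}
Inequality \eqref{eq:Korn} is a standard result and is also used in
\cite[Section 2]{HS}. To show what it involves, we recall its usual derivation
(cf.\ \cite[Lemma 2.2]{JK}) from the solvability of the divergence equation,
which is cited in the proof of \cite[Lemma 3.5]{HS} as well. On a bounded John
domain, for each $g\in L^p(\Omega)$ with mean $\bar g$ there is
$v\in W_0^{1,p}(\Omega;\R^d)$ with $\Div v=g-\bar g$ and
$\|v\|_{W^{1,p}(\Omega)}\le C\|g\|_p$, where $C=C(\Omega,p)$ \cite{ADM}. Let
$\chi\in\Theta$, $e=\varepsilon(\chi)$ and $w=\as\nabla\chi$. Then
$\partial_lw_{ik}=\partial_ke_{il}-\partial_ie_{kl}$ in the sense of
distributions, and $w$ and $\chi$ have mean zero. Hence
\[
  (g,w_{ik})=(\Div v,w_{ik})
  =\sum_l\big[(\partial_kv_l,e_{il})-(\partial_iv_l,e_{kl})\big],
  \qquad(g,\chi_i)=-(v,\nabla\chi_i).
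\]
Taking the supremum over $\|g\|_p\le1$ gives $\|w\|_{p^*}\le C\|e\|_{p^*}$ and
$\|\chi\|_{p^*}\le C\|\nabla\chi\|_{p^*}$, which together are \eqref{eq:Korn}.
\end{remark}

\section{Extension to shapes subject to a constraint}\label{sec:constraint}

Consider, as in \cite[Section 7]{HS}, a scalar constraint on the shape whose
derivative is $\chi\mapsto(Z,\varepsilon(\chi))$ for some
$Z\in L^p(\Omega;\Sym)$. For prescribed volume, $Z=I$. The tangential
deformations form the closed subspace
\[
  \Theta_\parallel=\{\chi\in\Theta:(Z,\varepsilon(\chi))=0\}.
\]
The identity of \cite[Theorem 7.1]{HS} is a second instance of Lemma
\ref{lem:extension}.

\begin{theorem}
Let $1<p<\infty$ and assume \eqref{eq:data} and \eqref{eq:Korn}. Then
\[
  \|J'(\Omega)\|_{\Theta_\parallel}^*
  =\min_{T\in\Sweak,\ \beta\in\R}\|T+\beta Z-K\|_p .
\]
If \eqref{eq:compatible} holds and $\Sstrong$ is not empty, then $\Sweak$ may
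be replaced by $\Sstrong$.
\end{theorem}

\begin{proof}
A field $R\in L^p(\Omega;\Sym)$ is a residual for $\Theta_\parallel$ if and
only if the functional $J'(\Omega)+(R,\varepsilon(\cdot))$ on $\Theta$
vanishes on the kernel of $(Z,\varepsilon(\cdot))$, that is, equals
$\beta(Z,\varepsilon(\cdot))$ for some $\beta\in\R$. This says that
$R-\beta Z$ is a residual for $\Theta$. By \eqref{eq:residual}, the residuals
for $\Theta_\parallel$ are therefore the fields $T+\beta Z-K$ with
$T\in\Sweak$ and $\beta\in\R$. Lemma \ref{lem:extension} with
$X=\Theta_\parallel$ gives the identity, and Lemma \ref{lem:sets} gives the
last assertion.
\end{proof}

\end{document}
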